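# Decentralized Finite-Sum Optimization over Time-Varying Networks Known in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Metelev et al. (2024) minimize finite sums over time-varying networks with a number of communications proportional to the network condition number $\chi$, and state lower bounds of the same order. In their model the graph advances at every iteration, including iterations spent on computation. We determine how far communication can be reduced in this model when the graphs are undirected and the $m$ nodes share a random seed and know the next $O(\chi\log m)$ graphs.

For nonconvex objectives, $\chi L\Delta/\varepsilon^2$ drops to $\chi+\sqrt\chi\,L\Delta/\varepsilon^2$. For strongly convex objectives with condition number $\kappa$, the bound $\chi\sqrt\kappa\log(1/\varepsilon)$ drops to $(\chi+\sqrt{\chi\kappa})\log(1/\varepsilon)$. The numbers of oracle calls and of iterations are preserved. These statements hold up to logarithms, and up to a factor $\kappa^{o(1)}$ in the strongly convex case.

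Within the same factors, the communication bounds are optimal for runs of bounded length on networks of quasi-polynomial size. On the networks we construct, one averaging still takes $\Omega(\chi/\log\chi)$ communications, however they are scheduled.

## 1 Introduction

### 1.1 Decentralized optimization

Consider $m$ nodes that jointly solve
$$\min_x\ F(x):=\frac1m\sum_{i=1}^mF_i(x),\tag{1}$$
where only node $i$ has access to $F_i$. The nodes exchange vectors along the edges of a graph whose condition number is at most $\chi$. Over a static graph, a gradient step costs about $\sqrt\chi$ communications. Over a time-varying graph, the accepted cost is $\chi$.

The proofs of the latter bound advance the network once per communication. An algorithm then has to use the graphs one after another. A physical network, however, keeps moving while its nodes are silent. Its motion may also be known beforehand, as with satellite constellations or periodic link schedules. The nodes can then choose which graphs to use.

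### 1.2 Variance reduction

This choice arises naturally when the local functions are finite sums,
$$F_i(x)=\frac1n\sum_{j=1}^nf_{ij}(x).\tag{2}$$
For large $n$, variance reduced methods spend most of their iterations on component gradients. Metelev et al. (2024) therefore count communicational and computational iterations separately. In their definition of an algorithm (their Section 5.1), the graph is indexed by a counter that runs over iterations of both kinds. Their lower bounds fix a graph sequence and then range over all algorithms, including those that know the sequence.

### 1.3 Scheduling and variance reduction

We ask how many communications problem (1)–(2) needs in this model. Our starting point is a routing theorem: any $b$ pairs of nodes can be connected using only $O(\sqrt{b\chi}\log m)$ out of $O(\chi\log m)$ consecutive graphs. Contacting a small sample of nodes is thus cheap, and variance reduction across nodes turns this into a faster method. For undirected graphs, a shared seed and a lookahead of $O(\chi\log m)$ iterations, we obtain the following.

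- **Strongly convex case.** Algorithm 1 uses $\widetilde O\big((\chi+\sqrt\chi\,\kappa_b^{1/2+o(1)})\log(1/\varepsilon)\big)$ communications, where $\kappa_b$ bounds the local condition numbers. It needs only primal gradients, and the strong convexity constants may differ between nodes.
- **Nonconvex case.** Algorithm 2 uses $\widetilde O(\chi+\sqrt\chi\,L\Delta/\varepsilon^2)$ communications. Its oracle calls and total iterations match those of GT-PAGE, the method of Metelev et al. (2024), up to logarithms.
- **Optimality.** The terms with $\sqrt\chi$ are needed already on static graphs. We show that the additive $\chi$ is needed as well. For every horizon $\bar N$ we construct a network on $\chi^{O(\log\log\chi)}\log\bar N$ nodes on which averaging takes $\Omega(\chi/\log\chi)$ communications under every schedule within the horizon.

With $m=\Theta(\chi)$, our upper bounds show that the communication bounds in Corollaries 5.4 and 5.6 of Metelev et al. (2024) cannot hold for the clock defined there. Their arguments bound the number of steps made by the network. We do not contradict that statement, or the bounds for networks that move only during communication. We make no claim about networks whose future is unknown.

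## 2 Related Work

For static graphs, the factor $\sqrt\chi$ is optimal for strongly convex problems (Scaman et al., 2017) and for nonconvex ones (Lu and De Sa, 2021; Yuan et al., 2022). For graphs that advance once per communication, the optimal factor is $\chi$ (Kovalev et al., 2021; Huang and Yuan, 2022). An extra logarithm appears under nonuniform convexity (Yarmoshik and Klimenko, 2026). Known improvements restrict how the graph changes, for example to Markovian changes (Metelev et al., 2023) or to small or rare ones (Dvinskikh et al., 2026). Here the changes are arbitrary.

Tables 1 and 2 compare our results with the two methods of Metelev et al. (2024). On static graphs, Luo et al. (2022) and Liu et al. (2024) also improve the dependence of the oracle count on $m$, which we do not pursue. Variance reduction across nodes is used in token methods (Hendrikx, 2023).

Routing over a known schedule is a classical subject (Bui-Xuan et al., 2003; Jain et al., 2004). For $b=1$, our routing theorem extends the diameter bound $O(\sqrt\chi\log m)$ of Chung et al. (1994) to time-varying graphs. Its proof obtains an off-diagonal estimate by complex analysis, in the spirit of Coulhon and Sikora (2008). Our hard network develops an observation of Baguley et al. (2025): a star with a random center delays information until some center is repeated.

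| Algorithm | Comp. | Comm. |
|---|---|---|
| ADOM+VR (equal $\mu_i$) | $n+\sqrt{n\kappa_s}$ | $\chi\sqrt{\kappa_b}$ |
| Algorithm 1 $^{(a)}$ | $n+\sqrt{n\kappa_s}\,\kappa_b^{o(1)}$ | $\chi+\sqrt{\chi\kappa_b}\,\kappa_b^{o(1)}$ |
| Lower bound (Cor. 5.3) $^{(b)}$ | | $\chi+\sqrt{\chi\kappa_b}$ |

*Table 1: Strongly convex case. All logarithms are omitted. (a) Uses lookahead. (b) Large networks and runs of bounded length. Notation is in Section 3.*

| Algorithm | Comp. | Comm. |
|---|---|---|
| GT-PAGE | $n+\sqrt n\,\hat L\Delta/\varepsilon^2$ | $\chi L\Delta/\varepsilon^2$ |
| Algorithm 2 $^{(a)}$ | $n+\sqrt n\,\hat L\Delta/\varepsilon^2$ | $\chi+\sqrt\chi\,L\Delta/\varepsilon^2$ |
| Lower bound (Cor. 5.5) $^{(b)}$ | | $\chi+\sqrt\chi\,L\Delta/\varepsilon^2$ |

*Table 2: Nonconvex case, with the conventions of Table 1.*

## 3 Notation and Assumptions

We assume $m\ge2$ and start all methods at $0$. We write $[k]=\{1,\dots,k\}$ and $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

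**Assumption 3.1 (strongly convex case).** Each $f_{ij}$ is convex and $L_{ij}$-smooth, with $L_{ij}>0$. Each $F_i$ is $L_i$-smooth and $\mu_i$-strongly convex. With $\bar L_i=\frac1n\sum_jL_{ij}$, we have $L_i/\mu_i\le\kappa_b$ and $\bar L_i/\mu_i\le\kappa_s$, where $\kappa_b\le\kappa_s$.

This is the class used in the lower bound of Metelev et al. (2024). It contains the class for which ADOM+VR is analyzed. We denote the minimizer by $x^*$.

**Assumption 3.2 (nonconvex case).** Each $F_i$ is $L$-smooth, and $F(0)-\inf F\le\Delta$. For some $\hat L\ge L$ and all $i,x,y$,
$$\frac1n\sum_j\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|^2\le\hat L^2\|x-y\|^2.$$

**Assumption 3.3 (network).** Iteration $k=1,2,\dots$ has an undirected graph $\mathcal G^k=([m],\mathcal E^k)$ and a matrix $W(k)$ such that:

1. the off-diagonal entries of $W(k)$ vanish outside $\mathcal E^k$;
2. $W(k)\mathbf 1=0$ and $\mathbf 1^\top W(k)=0$;
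3. $\|W(k)x-x\|^2\le(1-\chi^{-1})\|x\|^2$ for all $x\perp\mathbf 1$.

The matrices need not be symmetric, and their entries may have any sign. The next assumption is used only in the upper bounds.

**Assumption 3.4 (lookahead).** The nodes share a random seed. Before each iteration they know the next $w:=\lceil4\chi\ln(2m)\rceil$ graphs.

In a *communicational* iteration $k$, nodes send vectors along $\mathcal E^k$. In a *computational* iteration, each node makes at most one oracle call. We use three counters:

- $N_c$ is the number of communicational iterations.
- $N_s$ is the number of iterations in which some node calls the oracle. It bounds the number of calls on every node.
- $N$ is the total number of iterations, including idle ones.

Let $\mathcal T=\{k_1<\dots<k_h\}$. A *$\mathcal T$-journey* from $v_0$ to $v_h$ is a sequence $v_0,\dots,v_h$ in which, for each $t$, either $v_t=v_{t-1}$ or $\{v_{t-1},v_t\}\in\mathcal E^{k_t}$. In the second case the journey *moves* at iteration $k_t$.

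## 4 Algorithms

In both methods, node 1 holds the iterate and queries randomly chosen nodes. We first bound the cost of a query.

### 4.1 Routing

**Theorem 4.1.** *Let Assumption 3.3 hold. Take any $w$ consecutive iterations and any $b\ge1$ ordered pairs of nodes. There is a subset $\mathcal T$ of these iterations with*
$$|\mathcal T|\le7\min\{\sqrt{b\chi},\,\chi\}\ln(2m)$$
*such that every pair is joined by a $\mathcal T$-journey.*

The proof is in Appendix A. All pairs share a random set of about $\sqrt{b\chi}$ iterations, and each pair adds about $\sqrt{\chi/b}$ of its own.

A *sample* is a random function $f_\xi$ with $\mathbb Ef_\xi=F$ that is a linear combination of at most $\tau$ components of one node. For fresh independent samples, define
$$\mathrm{Diff}(x,y,b)=\frac1b\sum_{t=1}^b\big(\nabla f_{\xi_t}(x)-\nabla f_{\xi_t}(y)\big).$$

**Corollary 4.2.** *Under Assumptions 3.3 and 3.4, node 1 can compute*

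- *$\mathrm{Diff}(x,y,b)$ with $N_c=O(\sqrt{b\chi}\log m)$ and $N_s\le2\sqrt{n\tau b}$;*
- *$\nabla F(x)$ with $N_c=O(\chi\log m)$ and $N_s\le n$.*

*In both cases $N\le N_s+2w$, and every message contains at most two vectors.*

Both costs of a sampled query are proportional to $\sqrt b$. We call $\sqrt b$ the *price* of the query, and design methods of small total price.

### 4.2 Strongly Convex Case

Put $\mu=\frac1m\sum_i\mu_i$, $L=\kappa_b\mu$ and $\tau=\lceil\kappa_s/\kappa_b\rceil$. Then $F$ is $L$-smooth and $\mu$-strongly convex. To draw a sample, pick node $i$ with probability $\mu_i/(m\mu)$. Then pick $j_1,\dots,j_\tau$ independently with probabilities $L_{ij}/(n\bar L_i)$, and set
$$f_\xi=\frac{\mu}{\mu_i\tau}\sum_{t=1}^\tau\frac{\bar L_i}{L_{ij_t}}f_{ij_t}.$$

The method works with triples $(x,g,\Lambda)$, where $\Lambda\ge0$. A triple represents the function
$$\Phi(u)=D_F(u,x)+\langle g,u-x\rangle+\tfrac\Lambda2\|u-x\|^2.\tag{3}$$
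Two procedures call each other, as in recursive preconditioning (Spielman and Teng, 2014).

**Reduce** shrinks the optimality gap of $\Phi$ by a constant factor. It is the accelerated proximal point method (Güler, 1992; Lin et al., 2015).

**Solve** reaches higher accuracy by restarting Reduce. It estimates the gradient at each restart as in SVRG (Johnson and Zhang, 2013).

> **Algorithm 1.**
> **Parameters:** an integer $a\ge2$, $K=32a$, $\eta=K^{-6}$, $I=\lceil\log_2(2/\eta)\rceil$, $\sigma_j=16La^{-2j}$, $b_j=4a^{2j}/\eta$. Let $J$ be the least index with $\sigma_J\le\mu$.
>
> **Main loop:** Set $x=0$. Repeat $x\leftarrow\mathrm{Reduce}_J(x,\nabla F(x),0)$ a total of $\lceil\log_{16}(\kappa_b/\varepsilon)\rceil$ times. Broadcast $x$.
>
> **$\mathrm{Reduce}_0(x,g,\Lambda)$:** Return $x-g/(L+\Lambda)$.
>
> **$\mathrm{Reduce}_j(x,g,\Lambda)$, $j\ge1$:** Set $\lambda=\sigma_{j-1}$ and $x_0=z_0=x$. For $t=0,\dots,K-1$:
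> 1. $\theta_t=2/(t+2)$ and $y_t=(1-\theta_t)x_t+\theta_tz_t$;
> 2. $x_{t+1}=\mathrm{Solve}_{j-1}\big(x,\ g+\lambda(x-y_t),\ \Lambda+\lambda\big)$;
> 3. $z_{t+1}=z_t+(x_{t+1}-y_t)/\theta_t$.
>
> Return $x_K$.
>
> **$\mathrm{Solve}_j(x,g,\Lambda)$:** Set $x_0=x$. For $t=0,\dots,I-1$:
> 1. $g_t=g+\mathrm{Diff}(x_t,x,b_j)+\Lambda(x_t-x)$;
> 2. $x_{t+1}=\mathrm{Reduce}_j(x_t,g_t,\Lambda)$.
>
> Return $x_I$.

**Theorem 4.3.** *Let Assumptions 3.1, 3.3 and 3.4 hold, and let $\varepsilon\le1/2$. Put $l=\ln(16\kappa_b)$ and $a=\lceil e^{\sqrt{l\ln l}}\rceil$. The output of Algorithm 1 satisfies $\mathbb E\|x-x^*\|^2\le\varepsilon\|x^*\|^2$. For some $\omega=e^{O(\sqrt{l\ln l})}=\kappa_b^{o(1)}$, its costs are*
$$N_c=O\Big((\chi+\omega\sqrt{\chi\kappa_b})\log m\,\log\frac{\kappa_b}\varepsilon\Big),\qquad N_s=O\Big((n+\omega\sqrt{n\kappa_s})\log\frac{\kappa_b}\varepsilon\Big),$$
$$N\le N_s+O\Big(\omega\chi\sqrt{\kappa_b}\,\log m\,\log\frac{\kappa_b}\varepsilon\Big).$$

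The proof is in Appendix B.

### 4.3 Nonconvex Case

Put $\tau=\lceil\hat L^2/L^2\rceil$. A sample is the average of $\tau$ independent uniformly chosen components of a uniformly chosen node. We use a dyadic form of the nested estimator of Zhou et al. (2020). A correction spanning $2^j$ steps needs a batch of about $4^j$ samples. Its price is about $2^j$, so every scale has the same price per step.

> **Algorithm 2.**
> **Parameters:** $J=\lceil\frac12\log_2(\chi+n)\rceil$, $T=\lceil4L\Delta/\varepsilon^2\rceil$, $x_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. If $2^J$ divides $t$, set $g_t=\nabla F(x_t)$. Otherwise let $2^j$ be the largest power of two dividing $t$, and set $g_t=g_{t-2^j}+\mathrm{Diff}(x_t,x_{t-2^j},J4^j)$.
> 2. Set $x_{t+1}=x_t-g_t/(2L)$.
>
> Broadcast $\hat x=x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Theorem 4.4.** *Under Assumptions 3.2, 3.3 and 3.4, the output of Algorithm 2 satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$. Its costs are*
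$$N_c=O\Big(\Big(\chi+J^{3/2}\frac{\sqrt\chi\,L\Delta}{\varepsilon^2}\Big)\log m\Big),\qquad N_s=O\Big(n+J^{3/2}\frac{\sqrt n\,\hat L\Delta}{\varepsilon^2}\Big),$$
*and $N\le N_s+O(\chi T\log m)$.*

The proof is in Appendix C.

## 5 Lower Bounds

### 5.1 First-order Decentralized Algorithms

We use the span model of Metelev et al. (2024). Each node has a memory, which is a linear space initially equal to $\{0\}$. A computational iteration may add gradients of the node's components at points of its memory. In the strongly convex case, gradients of their conjugates are allowed too. A communicational iteration may add the memories of the current neighbors. The output lies in the memory of some node.

An algorithm may be randomized, may know the whole graph sequence, and may send messages of any size. Our lower bounds hold for every individual run. They rest on the following network, constructed in Appendix D.

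**Theorem 5.1.** *There are absolute constants $c,\chi_0>0$ with the following property. Let $\chi\ge\chi_0$, and let $Q\ge1$ and $\bar N\ge2$ be integers. There exist a network satisfying Assumption 3.3 and a positive integer $h$ with*
$$m\le\chi^{Q+1}\log_2\bar N,\qquad h\ge c\,\frac{\chi^{1-2^{-Q}}}{\log\chi},$$
*such that for every $\mathcal T\subseteq[\bar N]$ with $|\mathcal T|\le h$:*

1. *for every node $v$, at least $m/6$ nodes have no $\mathcal T$-journey to or from $v$;*
2. *every matrix $M$ supported on pairs joined by $\mathcal T$-journeys satisfies $\|M-\mathbf 1\mathbf 1^\top/m\|\ge1/12$.*

*For $Q=\lceil\log_2\log_2\chi\rceil$, this gives $h=\Omega(\chi/\log\chi)$.*

By part 2, scheduling can save at most a logarithmic factor in multi-stage consensus on the latter network. Algorithms 1 and 2 save more because they average over all nodes only rarely.

We also use two published bounds. Suppose that $\chi,\kappa_b,1/\varepsilon$ (respectively $\chi$ and $L\Delta/\varepsilon^2$) exceed an absolute constant. On a static path with $\Theta(\sqrt\chi)$ nodes, there are problems that require
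$$N_c=\Omega\big(\sqrt{\chi\kappa_b}\log(1/\varepsilon)\big)\qquad\text{and}\qquad N_c=\Omega\big(\sqrt\chi\,L\Delta/\varepsilon^2\big),\tag{4}$$
respectively (Scaman et al., 2017; Lu and De Sa, 2021). On a static graph the choice of communication times is irrelevant, so (4) applies to our model. Below, $\bar m=\chi^{\lceil\log_2\log_2\chi\rceil+1}\log_2\bar N$.

### 5.2 Strongly Convex Case

**Theorem 5.2.** *Take a network from Theorem 5.1. Let $\kappa_s\ge\kappa_b\ge2$ and $\varepsilon<1/6$. There is a problem on $\ell_2$ satisfying Assumption 3.1 such that every run with $N\le\bar N$ and $\|x-x^*\|^2\le\varepsilon\|x^*\|^2$ has*
$$N_c\ge h\max\Big\{1,\ \frac{\ln(1/\varepsilon)}{8\ln(6m)}\Big\}.$$

The proof is in Appendix E. Taking the harder of this instance and the one in (4) gives the following.

**Corollary 5.3.** *In the range of (4), over networks with at most $\bar m$ nodes, runs with $N\le\bar N$ need in the worst case*
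$$N_c=\Omega\Big(\Big(\frac{\chi}{\log\chi\,\log\bar m}+\sqrt{\chi\kappa_b}\Big)\log\frac1\varepsilon\Big).$$

### 5.3 Nonconvex Case

**Theorem 5.4.** *Take a network from Theorem 5.1 and let $\varepsilon^2<L\Delta/3$. There is a problem satisfying Assumption 3.2 such that every run with $N\le\bar N$ and $\|\nabla F(x)\|\le\varepsilon$ has $N_c>h$.*

The proof is in Appendix E. Combining it with (4) in the same way gives the following.

**Corollary 5.5.** *In the range of (4), over networks with at most $\bar m$ nodes, runs with $N\le\bar N$ need in the worst case*
$$N_c=\Omega\Big(\frac\chi{\log\chi}+\frac{\sqrt\chi\,L\Delta}{\varepsilon^2}\Big).$$

**Remark 5.6.** We have $\log\bar m=O(\log\chi\log\log\chi+\log\log\bar N)$, so $\bar N$ may be taken far above the running times of our methods. The corollaries then match Theorems 4.3 and 4.4 up to logarithms and the factor $\omega$. For small networks, such as $m=\Theta(\chi)$, we do not determine the best additive term. We also do not know whether $\omega$ can be removed.

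# Supplementary Material

## A Proofs for Routing

### A.1 Proof of Theorem 4.1

Number the iterations $1,\dots,w$ and put $S_k=(W(k)+W(k)^\top)/4$. Assumption 3.3 gives $\|W(k)\|\le2$, and $2\langle x,W(k)x\rangle\ge\|x\|^2/\chi$ for $x\perp\mathbf 1$. Hence $S_k\mathbf 1=0$, and the spectrum of $S_k$ on $\mathbf 1^\perp$ lies in $[1/(4\chi),1]$. Since the graph is undirected, the off-diagonal entries of $S_k$ vanish outside $\mathcal E^k$.

By the choice of $w$,
$$\big\|(I-S_w)\cdots(I-S_1)-\mathbf 1\mathbf 1^\top/m\big\|\le e^{-w/(4\chi)}\le\frac1{2m}.\tag{5}$$
Every entry of the product is therefore at least $1/(2m)$, so all pairs are joined by $[w]$-journeys. As $w\le5\chi\ln(2m)$, this settles the case $b\ge\chi$.

Now let $b<\chi$ and $\rho=\sqrt{b/\chi}$. Let $R$ contain each $k\in[w]$ independently with probability $\rho$. Fix a pair $(u,v)$. Let $p$ be the least number of moves made outside $R$ by a $[w]$-journey from $u$ to $v$.

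**Lemma A.1.** $\mathbb E(1-\rho)^{-p}\le4m^2$.

*Proof.* For $\zeta\in\mathbb C$ define
$$M_k(\zeta)=\begin{cases}I-S_k,&k\in R,\\ I-(1-\zeta)S_k,&k\notin R,\end{cases}\qquad G(\zeta)=\big[M_w(\zeta)\cdots M_1(\zeta)\big]_{vu}.$$
By (5), $G(0)\ge1/(2m)$ for every $R$. Expand $G$ as a sum over journeys from $u$ to $v$. Each move outside $R$ contributes a factor $1-\zeta$, so $(1-\zeta)^p$ divides $G$.

Next we bound $G$ on the circle $|\zeta|=r:=(1-\rho)^{-1/2}$. For an eigenvalue $\lambda\in[0,1]$ of $S_k$, convexity of $|\cdot|^2$ gives
$$\rho(1-\lambda)^2+(1-\rho)|1-\lambda+\lambda\zeta|^2\le(1-\lambda)+\lambda(1-\rho)r^2=1.$$
Thus $\mathbb E\,M_k(\zeta)^*M_k(\zeta)\preceq I$. The factors are independent, so $\mathbb E|G(\zeta)|^2\le1$ on this circle.

The function $B(\zeta)=r(\zeta-1)/(r^2-\zeta)$ has modulus $1$ on the circle, and $|B(0)|=1/r$. The quotient $G/B^p$ is a polynomial. Its mean value property and the Cauchy–Schwarz inequality give
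$$r^{2p}|G(0)|^2\le\frac1{2\pi}\int_0^{2\pi}|G(re^{\mathrm i\theta})|^2\,d\theta.$$
Taking expectations proves the lemma. ∎

Since $(1-\rho)^{-p}\ge e^{\rho p}$, Jensen's inequality gives $\mathbb Ep\le2\ln(2m)/\rho$. Let $\mathcal T$ consist of $R$ together with the additional iterations used by an optimal journey for each pair. Then
$$\mathbb E|\mathcal T|\le\rho w+\frac{2b\ln(2m)}\rho\le7\sqrt{b\chi}\,\ln(2m).$$
Some realization of $R$ meets this bound. ∎

### A.2 Proof of Corollary 4.2

By Assumption 3.4, all nodes can draw the same samples and select the same journeys. During the first $w$ iterations, node 1 sends $x$ and $y$ to the at most $b$ sampled nodes, using Theorem 4.1.

Each of these nodes evaluates its sampled components at both points. This takes at most $2\min\{n,\tau b\}\le2\sqrt{n\tau b}$ calls. The node combines the results into one vector.

During the next $w$ iterations, these vectors travel to node 1, again by Theorem 4.1. Vectors that are at the same node at the same time are added, and their sum continues along one of their journeys.

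For $\nabla F(x)$, do the same with all nodes and all components, at the single point $x$. ∎

## B Proof of Theorem 4.3

A convex $\beta$-smooth function $f$ satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le2\beta D_f(x,y)$. Conditionally on the sampled node $i$, the second moment of $\nabla f_\xi(x)-\nabla f_\xi(y)$ is therefore at most
$$\frac{\mu^2}{\mu_i^2}\Big(2L_i+\frac{2\bar L_i}\tau\Big)D_{F_i}(x,y)\le\frac{4\kappa_b\mu^2}{\mu_i}D_{F_i}(x,y).$$
Averaging over $i$ gives
$$\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le4L\,D_F(x,y).\tag{6}$$

**Lemma B.1.** *Let $\mu+\Lambda\ge\sigma_j$. Let $\Phi$ be given by (3), and put $\Gamma=\Phi-\min\Phi$. Then*
$$\mathbb E\,\Gamma\big(\mathrm{Reduce}_j(x,g,\Lambda)\big)\le\frac{\Gamma(x)}{16},\qquad\mathbb E\,\Gamma\big(\mathrm{Solve}_j(x,g,\Lambda)\big)\le\eta\,\Gamma(x).$$

*Proof.* Write $\sigma=\sigma_j$ and let $u^*$ minimize $\Phi$. The function $\Phi$ is $(L+\Lambda)$-smooth and $(\mu+\Lambda)$-strongly convex. We argue by induction on $j$.

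**The procedure $\mathrm{Reduce}_0$.** This is one gradient step. It multiplies $\Gamma$ by at most $(L-\mu)/(L+\Lambda)\le L/\sigma_0=1/16$.

**From $\mathrm{Reduce}_j$ to $\mathrm{Solve}_j$.** Put $e=g_t-\nabla\Phi(x_t)$. Up to a constant, the triple $(x_t,g_t,\Lambda)$ represents $\Phi+\langle e,\cdot\rangle$. Let $\widetilde\Gamma$ be the optimality gap of this function.

Strong convexity gives $|\langle e,u-u^*\rangle|\le\Gamma(u)+\|e\|^2/(2\sigma)$ for all $u$. Apply this at an arbitrary point and at the minimizer of the perturbed function. We obtain $\widetilde\Gamma\le2\Gamma+\|e\|^2/\sigma$. By symmetry, also $\Gamma\le2\widetilde\Gamma+\|e\|^2/\sigma$. Hence
$$\mathbb E[\Gamma(x_{t+1})\mid x_t,e]\le\frac14\Gamma(x_t)+\frac{9\|e\|^2}{8\sigma}.$$
Since $D_F(u,u^*)\le\Gamma(u)$, inequality (6) gives
$$\mathbb E[\|e\|^2\mid x_t]\le\frac{8L}{b_j}\big(\Gamma(x_t)+\Gamma(x)\big).$$
We have $9L/(b_j\sigma)\le\eta/4$, so $\mathbb E\Gamma(x_{t+1})\le\frac12\mathbb E\Gamma(x_t)+\frac\eta4\Gamma(x)$. It follows that $\mathbb E\Gamma(x_I)\le(2^{-I}+\eta/2)\Gamma(x)\le\eta\Gamma(x)$.

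**From $\mathrm{Solve}_{j-1}$ to $\mathrm{Reduce}_j$.** Here $\lambda=a^2\sigma$. Up to a constant, the triple passed at step $t$ represents
$$\Psi(u)=\Gamma(u)+\tfrac\lambda2\|u-y_t\|^2\ \ge0.$$
This triple satisfies the hypothesis of the lemma for $j-1$. Let $\bar u$ minimize $\Psi$, and put $\delta=\Psi(x_{t+1})-\Psi(\bar u)$. Then $\frac\lambda2\|x_{t+1}-\bar u\|^2\le\delta$.

Write $\theta=\theta_t$ and define
$$E_t=\frac{1-\theta_t}{\theta_t^2}\,\Gamma(x_t)+\frac\lambda2\|z_t-u^*\|^2,\qquad v=(1-\theta)x_t+\theta u^*.$$
Then $v-y_t=\theta(u^*-z_t)$ and $v-x_{t+1}=\theta(u^*-z_{t+1})$. By convexity, $\Psi(v)\le\theta^2E_t$. Young's inequality and the strong convexity of $\Psi$ give
$$\begin{aligned}\Gamma(x_{t+1})+\tfrac\lambda2\|v-x_{t+1}\|^2&\le\Psi(\bar u)+\delta+\big(1+\tfrac1K\big)\tfrac\lambda2\|v-\bar u\|^2+(1+K)\delta\\&\le\big(1+\tfrac1K\big)\Psi(v)+(K+2)\delta.\end{aligned}$$
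Divide by $\theta^2$, and use $(1-\theta_{t+1})/\theta_{t+1}^2\le\theta^{-2}\le(K+1)^2/4$. This yields
$$E_{t+1}\le(1+1/K)E_t+K^3\delta.$$

To bound $\delta$, note that
$$\tfrac\lambda2\|x-y_t\|^2\le\lambda\|x-u^*\|^2+\lambda(1-\theta)\|x_t-u^*\|^2+\lambda\theta\|z_t-u^*\|^2\le2a^2\big(\Gamma(x)+E_t\big).$$
By the induction hypothesis, the conditional expectation of $\delta$ is at most
$$\eta\Psi(x)\le3a^2\eta\big(\Gamma(x)+E_t\big)\le K^{-4}\big(\Gamma(x)+E_t\big).$$
Thus $\mathbb E[E_t+\Gamma(x)]$ grows by a factor of at most $1+2/K$ per step. Since $E_0\le a^2\Gamma(x)$, we get $\mathbb EE_K\le8(a^2+1)\Gamma(x)$. Finally,
$$\mathbb E\Gamma(x_K)\le\frac4{K^2}\,\mathbb EE_K\le\frac{64a^2}{1024a^2}\,\Gamma(x)=\frac{\Gamma(x)}{16}.\qquad∎$$

The triple $(x,\nabla F(x),0)$ represents $F$ up to a constant. After $t$ passes of the main loop, Lemma B.1 gives $\mathbb E\|x-x^*\|^2\le\kappa_b16^{-t}\|x^*\|^2$. This proves the accuracy claim.

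Let $P_j$ be the total price of the queries made by $\mathrm{Reduce}_j$. Then $P_0=0$ and $P_j=KI(P_{j-1}+\sqrt{b_{j-1}})$. Using $\sqrt{b_j}=2K^3a^j$ and $a^J\le4a\sqrt{\kappa_b}$, we obtain
$$P_J=2K^3a^J\sum_{j=1}^J(32I)^j\le16aK^3(32I)^J\sqrt{\kappa_b}=:\omega\sqrt{\kappa_b}.$$
For our choice of $a$, we have $J=O(\sqrt{l/\ln l})$ and $\ln(32I)=O(\ln l)$. Hence $\omega=e^{O(\sqrt{l\ln l})}$.

Each pass uses one exact gradient and at most $P_J$ sampled queries, of total price $P_J$. The final broadcast takes $w$ iterations. Corollary 4.2 and the inequality $\tau\kappa_b\le2\kappa_s$ give the three cost bounds. ∎

## C Proof of Theorem 4.4

By Assumption 3.2,
$$\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le(L^2+\hat L^2/\tau)\|x-y\|^2\le2L^2\|x-y\|^2.$$
Put $e_t=g_t-\nabla F(x_t)$ and $d_t=\mathbb E\|x_{t+1}-x_t\|^2$. Say that $t\ge1$ has *scale* $j$ if $2^j$ is the largest power of two dividing $t$.

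If $t$ has scale $j<J$, then $e_t=e_{t-2^j}+\zeta_t$. Here $\zeta_t$ has mean zero given the past, and
$$\mathbb E\|\zeta_t\|^2\le\frac{2L^2}{J4^j}\,\mathbb E\|x_t-x_{t-2^j}\|^2\le\frac{2L^2}{J2^j}\sum_{i=t-2^j}^{t-1}d_i.\tag{7}$$
If $2^J$ divides $t$, then $e_t=0$.

Unrolling this recursion writes each error as a sum of distinct $\zeta$'s, which are orthogonal in expectation. A term $\zeta_t$ of scale $j$ occurs only in $e_t,\dots,e_{t+2^j-1}$. For a fixed scale, the summation ranges in (7) are disjoint. Summing over the $J$ scales gives
$$\sum_{t<T}\mathbb E\|e_t\|^2\le2L^2\sum_{t<T}d_t.\tag{8}$$

Smoothness and the identity $2\langle\nabla F(x_t),g_t\rangle=\|\nabla F(x_t)\|^2+\|g_t\|^2-\|e_t\|^2$ give the descent inequality used by Li et al. (2021):
$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2}{4L}-\frac L2\|x_{t+1}-x_t\|^2+\frac{\|e_t\|^2}{4L}.$$
Sum over $t<T$ and take expectations. By (8), the last two terms have a nonpositive total. Therefore $\mathbb E\|\nabla F(\hat x)\|^2\le4L\Delta/T\le\varepsilon^2$.

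At most $(T-1)/2^j$ steps have scale $j$, and each has price $\sqrt J\,2^j$. The total price is thus at most $J^{3/2}(T-1)$. There are at most $1+(T-1)/\sqrt{\chi+n}$ exact gradients, and $T$ queries in all. Corollary 4.2 and the inequality $\tau\le2\hat L^2/L^2$ give the stated costs. ∎

## D Proof of Theorem 5.1

We first build a random graph whose independent samples are unlikely to let information cross it under any one fixed schedule. We then join many independent copies, so that every schedule fails on most of them. Notation in this appendix is local.

### D.1 Gadgets

For a graph with weights $c_{uv}$, define the energy $\mathcal D(f)=\sum_{\{u,v\}}c_{uv}(f(u)-f(v))^2$.

A *gadget with constant $\gamma\ge1$* is a random weighted graph on a fixed set $V$, together with fixed disjoint sets $A,B\subset V$ of size $|V|/3$. Every realization must have weighted degrees at most $1$ and satisfy
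$$\min_{z\in\mathbb R}\sum_{v\in V}(f(v)-z)^2\le\gamma\,\mathcal D(f)\qquad\text{for all }f.\tag{9}$$
A *crossing* in a sequence of realizations is a journey from $A$ to $B$ or from $B$ to $A$.

We use the elementary inequality
$$\min_z\sum_{i=1}^k(z_i-z)^2\le k^2\sum_{i<k}(z_{i+1}-z_i)^2.\tag{10}$$
It shows that a static path on $3t$ vertices with weights $1/2$ is a gadget with constant $18t^2$, where $A$ and $B$ are its outer thirds. This gadget has no crossing within $t$ steps.

A *bundle* is a disjoint union of copies of $V$, each carrying some realization of the gadget. Its *core* $C$ is the union of the $A$-parts. We add a complete graph on $C$ with weights $1/|C|$.

**Lemma D.1.** *If $z$ is the mean of $f$ over the core of a bundle, then $\sum_v(f(v)-z)^2\le7\gamma\,\mathcal D(f)$.*

*Proof.* The complete graph on $C$ has energy $\sum_{v\in C}(f(v)-z)^2$. Fix one copy. Let $\bar f$ be the mean of $f$ on it, and put $\Sigma=\sum_V(f-\bar f)^2$. Summing over its $A$-part gives
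$$\frac{|V|}3(\bar f-z)^2\le2\Sigma+2\sum_A(f-z)^2.$$
Hence $\sum_V(f-z)^2=\Sigma+|V|(\bar f-z)^2\le7\Sigma+6\sum_A(f-z)^2$. Apply (9) to $\Sigma$ and sum over the copies. ∎

### D.2 The recursive step

Given a gadget $(V,A,B)$ and integers $\ell,q\ge1$ and $s\ge3$, we define a new gadget on
$$V'=[3\ell]\times[q]\times[s]\times V.$$
The first three coordinates are called the *cell*, the *lane* and the *position*. Fix a bijection $x\mapsto x'$ from $B$ to $A$. Draw one realization of the old gadget and one uniformly random *open lane* $e\in[q]$. The edges are as follows.

1. Cell $i$ is a bundle of its $qs$ copies of $V$, all carrying the drawn realization. Its core is denoted by $C_i$.
2. For each $i<3\ell$ and $x\in B$, add the following path of $s+1$ *lane edges* of weight $1$:
$$(i,e,1,x'),\ (i,e,1,x),\ (i,e,2,x),\ \dots,\ (i,e,s,x),\ (i+1,e,s,x').$$

Weighted degrees are now at most $4$, and we divide all weights by $4$. The set $A'$ consists of the first $\ell$ cells, and $B'$ of the last $\ell$ cells.

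**Lemma D.2.** *The result is a gadget with constant $56\gamma+864qs^2\ell^2$.*

*Proof.* We use the weights before division by $4$. Let $z_i$ be the mean of $f$ on $C_i$. Let $X_i$ be the energy of the complete graph on $C_i$, and $Y_i$ the energy of the paths from $C_i$ to $C_{i+1}$.

There are $|V|/3$ such paths, and they are vertex-disjoint. The Cauchy–Schwarz inequality along each of them gives
$$\frac{|V|}3(z_i-z_{i+1})^2\le(s+3)(X_i+Y_i+X_{i+1}).$$
Thus $|V|\sum_i(z_i-z_{i+1})^2\le12s\,\mathcal D(f)$. By Lemma D.1 and (10), for a suitable $z$,
$$\sum_{V'}(f-z)^2\le14\gamma\,\mathcal D(f)+2qs|V|\sum_i(z_i-z)^2\le(14\gamma+216qs^2\ell^2)\,\mathcal D(f).$$
Dividing the weights by $4$ multiplies the constant by $4$. ∎

**Lemma D.3.** *Suppose the new gadget has a crossing within $\ell t$ steps. Then in some stretch of at most $t$ consecutive steps, either the old gadget has a crossing or one lane is open more than $s$ times.*

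*Proof.* Reversing time if necessary, assume that the journey goes from $A'$ to $B'$. Every edge between cells $i$ and $i+1$ ends in $C_{i+1}$. The journey therefore reaches $C_{\ell+1},\dots,C_{2\ell+1}$ in this order. For some $i$, its first visits to $C_i$ and $C_{i+1}$ are at most $t$ steps apart.

Consider the part of the journey that ends at its first visit to $C_{i+1}$ and starts at the last preceding visit to $C_i$. Its interior lies in cell $i$, outside the core. The lane coordinate is therefore constant on this part. There are two possibilities for its first move.

- It uses an edge of the old gadget. The $V$-coordinate then starts in $A$ and lies in $B$ just before the last move. In between, it changes only along edges of the old gadget, which gives a crossing.
- It uses a lane edge into position $1$. The journey must then traverse all $s$ positions and leave the cell. This takes at least $s+1$ steps in which its lane is open. ∎

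### D.3 Choice of parameters

Put $s=\lceil3\log_2\chi\rceil$ and $\beta=2^{14}$. Let $r$ be the least power of two with $r\ge\chi^{2^{-Q}}$. Let $h$ be the largest power of two with
$$h\le2^{-34}\chi^{1-2^{-Q}}/s.$$
For $\chi\ge\chi_0$ we have $h\ge1$, and $h$ satisfies the lower bound in the theorem. Define
$$h_0=h,\qquad\ell_j=\beta r^{2^j},\qquad h_{j+1}=h_j/\ell_j,\qquad\text{so that}\qquad\ell_jh_j=\beta^{1-j}rh.$$
Let $d$ be the first index with $h_d<s\ell_d$. Since $h_{Q-1}\le\sqrt\chi<s\ell_{Q-1}$, we have $d\le Q-1$. For $j<d$, the number $h_{j+1}$ is a power of two and is at least $s$. In particular, $d\le h$.

Gadget $d$ is the static path on $3h_d$ vertices. For $j=d-1,\dots,0$, gadget $j$ is obtained from gadget $j+1$ by the recursive step, with parameters $\ell_j$, $q_j=\lceil8h_{j+1}/s\rceil$ and $s$. Note that $q_js\le9h_{j+1}$.

**Size.** Each step multiplies the number of vertices by $3\ell_jq_js\le27h_j\le\chi$. Gadget $0$ thus has at most $\chi^Q$ vertices.

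**Constant.** We have $\gamma_d\le18s\ell_dh_d$. Lemma D.2 gives $\gamma_j\le2^{13}(\gamma_{j+1}+s\ell_jh_j)$. Therefore
$$\gamma_0\le\sum_{j=0}^d2^{13(j+1)}s\beta^{1-j}rh\le2^{28}srh\le\chi/32.$$

**Crossing probability.** Take $h$ independent realizations of gadget $0$, and suppose they contain a crossing. Apply Lemma D.3 repeatedly. Gadget $d$ has no crossing within $h_d$ steps. So for some $j<d$, a lane of level $j$ is open more than $s$ times within $h_{j+1}$ consecutive steps.

For a fixed level, lane and starting step, this event has probability at most
$$\binom{h_{j+1}}{s+1}q_j^{-(s+1)}\le\Big(\frac{3h_{j+1}}{(s+1)q_j}\Big)^{s+1}\le2^{-s}.$$
There are at most $h\cdot9h\cdot h$ choices. The crossing probability is therefore at most $9h^32^{-s}\le1/8$.

### D.4 The network

Put $p=4h\lceil\log_2\bar N\rceil$. At each iteration, take a bundle of $p$ copies of gadget $0$ and halve all its weights. Draw the realizations independently across copies and iterations. The number of nodes is $m\le p\chi^Q\le\chi^{Q+1}\log_2\bar N$.

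Weighted degrees are at most $1$. By Lemma D.1, inequality (9) holds with constant $14\gamma_0\le\chi/2$. Let $W(k)$ be half the weighted Laplacian. Its spectrum on $\mathbf 1^\perp$ lies in $[1/\chi,1]$, so Assumption 3.3 holds.

Fix a nonempty $\mathcal T\subseteq[\bar N]$ with $|\mathcal T|\le h$. Call a copy *blocked* if its realizations at the iterations in $\mathcal T$ contain no crossing. By independence, the probability that at least $p/2$ copies are not blocked is at most
$$2^p8^{-p/2}=2^{-p/2}\le\bar N^{-2h}.$$
There are at most $\bar N^h$ such sets $\mathcal T$. We can therefore fix one graph sequence in which more than $p/2$ copies are blocked for every $\mathcal T$.

A journey can enter or leave a copy only through its $A$-part. Hence no $\mathcal T$-journey joins the $B$-part of a blocked copy to a node outside that copy. Every node lies outside at least $p/2$ blocked copies, whose $B$-parts contain at least $m/6$ nodes. This proves part 1.

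For part 2, take two disjoint groups of $p/4$ blocked copies. Let $X$ and $Y$ be the unions of their $B$-parts. Then $|X|=|Y|=m/12$ and $\mathbf 1_X^\top M\mathbf 1_Y=0$. It follows that
$$\|M-\mathbf 1\mathbf 1^\top/m\|\ge\frac{\sqrt{|X||Y|}}m=\frac1{12}.$$
Finally, $Q=\lceil\log_2\log_2\chi\rceil$ gives $\chi^{2^{-Q}}\le2$, so $h=\Omega(\chi/\log\chi)$. ∎

## E Proofs of Theorems 5.2 and 5.4

In both proofs we take $f_{ij}=F_i$ for all $j$.

### E.1 Proof of Theorem 5.4

Let $F_i(x)=\frac L2\|x-\alpha e_i\|^2$, where the $e_i$ are coordinate vectors. The minimizer of $F$ is $x^*=\frac\alpha m\sum_ie_i$. Choose $\alpha$ so that $F(0)-F(x^*)=\frac L2\|x^*\|^2=\Delta$.

A nonzero $i$-th coordinate can originate only at node $i$, and it spreads only along journeys. If $N_c\le h$, part 1 of Theorem 5.1 shows that the output vanishes in at least $m/6$ of the first $m$ coordinates. Hence
$$\|x-x^*\|^2\ge\frac{\|x^*\|^2}6,\qquad\|\nabla F(x)\|^2=L^2\|x-x^*\|^2\ge\frac{L\Delta}3>\varepsilon^2.\tag{11}$$
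This proves the theorem. ∎

### E.2 Proof of Theorem 5.2

The preceding problem satisfies Assumption 3.1, and by (11) it forces $N_c>h$. Put $y=\ln(1/\varepsilon)/(2\ln(6m))$. Since $\max\{1,y-3\}\ge y/4$, it suffices to give a second problem that forces $N_c\ge h(y-3)$.

Index the coordinates of $\ell_2$ by finite words $\pi$ over the alphabet $[m]$, and set
$$F_i(x)=\frac34\|x\|^2-\frac14\sum_\pi x_\pi x_{\pi i}-x_\varnothing.$$
Let $U_i$ be the isometry $e_\pi\mapsto e_{\pi i}$. The Hessian of $F_i$ is $\frac32I-\frac14(U_i+U_i^\top)$, whose spectrum lies in $[1,2]$. So Assumption 3.1 holds and $\|x^*\|\le1$. Moreover,
$$x^*=\frac23\sum_{k\ge0}\Big(\frac1{6m}\sum_i(U_i+U_i^\top)\Big)^ke_\varnothing.$$
All terms have nonnegative coordinates, so $x^*_\pi\ge\frac23(6m)^{-|\pi|}$.

For a nonempty word $\pi$, let $Z_\pi$ be the space of vectors that vanish on all words beginning with $\pi$. Suppose $i$ is not the last letter of $\pi$. Then $Z_\pi$ contains $e_\varnothing$ and is invariant under the Hessian of $F_i$ and under its inverse. Consequently, neither $\nabla F_i$ nor $\nabla F_i^*$ leads out of $Z_\pi$.

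Fix a run with $N\le\bar N$. Split it into $t=\lfloor N_c/h\rfloor+1$ consecutive phases, each with at most $h$ communications. Choose $i_0$ arbitrarily. By Theorem 5.1, we can choose $i_1,\dots,i_t$ so that the communications of phase $k$ contain no journey from $i_{k-1}$ to $i_k$. In particular, $i_k\ne i_{k-1}$. Let $\pi_k$ be the word $i_0\cdots i_k$.

We claim that all memories lie in $Z_{\pi_k}$ at the end of phase $k$. For $k=0$ this is the initial condition. Assume it holds for $k-1$.

During phase $k$, a vector outside $Z_{\pi_{k-1}}$ can originate only at node $i_{k-1}$, and it cannot reach $i_k$. The memory of $i_k$ therefore stays in $Z_{\pi_{k-1}}\subseteq Z_{\pi_k}$. No other node can be the first to leave $Z_{\pi_k}$. This proves the claim.

The output thus vanishes at the word $\pi_t$, which has length $t+1$. Therefore
$$\varepsilon\ge\|x-x^*\|^2\ge\frac49(6m)^{-2(t+1)}\ge(6m)^{-2(t+2)}.$$
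This gives $t\ge y-2$, and so $N_c\ge h(t-1)\ge h(y-3)$. ∎
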